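# A Halpern-type method with residual vectors for linear contractions in $L^p$: convergence for nonnegative data and divergence for sign-changing anchors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we examine how far Bregman relative nonexpansiveness can be relaxed in the method of Cholamjiak, Suantai and Sunthrayuth, for linear contractions of $L^p$ with $2<p<\infty$. A linear contraction has this property exactly when it splits, along a measurable set, into an isometry and a contraction without nonzero fixed vectors. For every other linear contraction, one half-space constraint can stall the method. When the inclusion constraints are absent, we prove strong convergence for all positive contractions and all uniformly asymptotically regular semigroups of positive contractions, provided that the data are nonnegative. The sign condition is sharp on nonatomic measure spaces, for nonincreasing anchoring weights and nondecreasing sampling times of at most polynomial growth: every sign-changing anchor admits a symmetric Markov semigroup for which the iterates do not converge even weakly. We also show that the method can converge to the wrong fixed point for the heat semigroup on the circle.

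**Keywords** Relatively nonexpansive mapping · Halpern iteration · Positive contraction · Markov semigroup · Strong convergence

**Mathematics Subject Classification** 47H09 · 47J25 · 47A35 · 47D07

## 1 Introduction

Let $E_1$ and $E_2$ be $p$-uniformly convex and uniformly smooth Banach spaces, and write $J$ for their duality mappings with gauge $t^{p-1}$. Given maximal monotone operators $B_1,B_2$ and a bounded linear operator $A:E_1\to E_2$, the *split inclusion problem* asks for a point of
$$\Gamma=\{x\in E_1:0\in B_1x,\ 0\in B_2Ax\}.$$
One often wants this point to lie also in the common fixed point set $F$ of mappings $T_n$. Two cases concern us.

- A single mapping: $T_n=T$ for all $n$.
- A semigroup $\mathcal S=\{S_t\}_{t\ge0}$ sampled at times $t_n$: $T_n=S_{t_n}$.

Throughout, $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy $\alpha_n+\beta_n+\gamma_n=1$ and

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

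(C2) $\beta_n\gamma_n\ge\kappa$ for some $\kappa>0$.

For the fixed point problem alone, Chidume and Chidume (2006) and Suzuki (2007) proved convergence of an averaged Halpern iteration. Their results contain the following.

**Theorem 1.1** *Let $T$ be a nonexpansive mapping of a uniformly smooth Banach space with $F(T)\ne\emptyset$, and let $\beta_n/\gamma_n$ be constant. Then $x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nTx_n$ converges strongly to a fixed point of $T$.*

Nilsrakoo and Saejung (2011) formed the three-term average in the dual space and proved strong convergence for relatively nonexpansive mappings. Cholamjiak et al. (2019) combined dual averaging with residual vectors $\epsilon_n\to u$, a resolvent $R$ of $B_1$ and a metric resolvent $Q$ of $B_2$:
$$\begin{cases}x_n=RJ^{-1}\big(Ju_n-\eta_nA^*J(I-Q)Au_n\big),\\ u_{n+1}=J^{-1}\big(\alpha_nJ\epsilon_n+\beta_nJx_n+\gamma_nJT_nx_n\big).\end{cases}\tag{1.1}$$
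With their self-adaptive stepsizes $\eta_n$, their Theorems 3.3 and 4.11 read as follows.

**Theorem 1.2** *Let $F\cap\Gamma\neq\emptyset$. Suppose that $T_n=T$ is Bregman relatively nonexpansive, or that $T_n=S_{t_n}$, where $t_n\to\infty$ and $\mathcal S$ is a uniformly asymptotically regular, uniformly Lipschitzian, Bregman relatively nonexpansive semigroup. Then $x_n$ converges strongly to the generalized projection $\Pi_{F\cap\Gamma}u$.*

Both examples of semigroups in that paper are linear: exponentials of bounded operators and the heat semigroup. It is therefore natural to ask which linear operators satisfy the Bregman hypothesis, and whether the method works for other contractions, as the one in Theorem 1.1 does. The convergence theorems for this dual averaging that we know all assume a Bregman-type inequality; see Kostecki (2025) for a survey of such operator classes.

In this work, we study these questions in $L^p$, $2<p<\infty$. Section 3 classifies the linear Bregman relatively nonexpansive operators. It shows that, with arbitrary constraints, Theorem 1.2 extends to no other single linear contraction. Section 4 shows that for $B_1=B_2=0$ and nonnegative data it extends to all positive contractions.

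Section 5 contains the main construction. On nonatomic spaces, and under the regularity condition (C3) stated there, every sign-changing anchor leads to divergence for some symmetric Markov semigroup. On a nonatomic probability space, a single semigroup defeats the conclusion of Theorem 1.2 for a generic anchor. Section 6 treats the periodic heat equation, without (C3).

## 2 Preliminaries

Let $(X,\mu)$ be a $\sigma$-finite measure space and let $E$ be the real space $L^p(\mu)$, with $2<p<\infty$. Put
$$q=\frac p{p-1},\qquad r=\frac1{p-1}\in(0,1).$$
Then $Jx=|x|^{p-2}x$ and $J^{-1}v=|v|^r\operatorname{sgn}v$. We use the same symbols for the scalar functions. Both mappings are uniformly continuous on bounded sets. The Bregman distance
$$D_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p$$
is bounded below by a positive multiple of $\|x-y\|^p$. The generalized projection $z=\Pi_Cu$ onto a nonempty closed convex set $C$ is characterized by
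$$z\in C,\qquad\langle Ju-Jz,y-z\rangle\le0\quad(y\in C).\tag{2.1}$$
For a subspace $C$, the inequality says that $Ju-Jz$ annihilates $C$.

**Definition 2.1** A mapping $T$ with $F(T)\ne\emptyset$ is *Bregman relatively nonexpansive* if
$$D_p(Tx,z)\le D_p(x,z)\qquad(x\in E,\ z\in F(T))\tag{2.2}$$
and if $y_k\rightharpoonup y$ and $\|y_k-Ty_k\|\to0$ imply $y\in F(T)$. For a semigroup, (2.2) is required of each $S_t$, with $z$ in the common fixed point set $F(\mathcal S)$.

The second requirement is automatic for bounded linear operators.

From now on, a *contraction* is a linear operator of norm at most one. It is *positive* if it preserves nonnegative functions. A *symmetric Markov operator* is a positive contraction of both $L^1$ and $L^\infty$ that fixes $1$ and is self-adjoint on $L^2$. A contraction semigroup is *uniformly asymptotically regular* (u.a.r.) if $\|S_{t+s}-S_t\|\to0$ as $t\to\infty$, for every $s\geq0$.

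**Lemma 2.2** (Saejung and Yotkaew 2012) *Let $a_n\ge0$, $\tau_n\in(0,1)$, $\sum\tau_n=\infty$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_n\delta_n$. Suppose that $\limsup_k\delta_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

**Lemma 2.3** *Let $T_k$ be positive contractions and let $\{y_k\}$ be bounded, with $\|y_k-T_ky_k\|\to0$. Then $\|y_k^+-T_ky_k^+\|\to0$. In particular, a positive contraction that fixes $y$ also fixes $y^+$ and $y^-$.*

*Proof* We have $T_ky_k^+\ge(T_ky_k)^+\ge0$ and $\|(T_ky_k)^+-y_k^+\|\to0$. Since $(a-b)^p\le a^p-b^p$ for $a\ge b\ge0$,
$$\|T_ky_k^+-(T_ky_k)^+\|^p\le\|y_k^+\|^p-\|(T_ky_k)^+\|^p\to0.\qquad\square$$

## 3 Linear Bregman relatively nonexpansive mappings

The next lemma is akin to the equimeasurability theorem of Rudin (1976), although its proof is elementary and includes even integers $p$.

**Lemma 3.1** *Let $T$ be a contraction, $Tz=z$ and $Y=\{z\ne0\}$. Suppose that*
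$$\langle JTx,z\rangle=\langle Jx,z\rangle\tag{3.1}$$
*for all $x\in E$. Then $T$ commutes with multiplication by $1_Y$ and is isometric on $L^p(Y)$. If $z\ge0$, it suffices to assume (3.1) for $x\ge0$.*

*Proof* Replace $x$ by $x+sz$ in (3.1) and take the right derivative at $s=0$. Since $p>2$, dominated convergence gives
$$\int|Tx|^{p-2}z^2\,d\mu=\int|x|^{p-2}z^2\,d\mu.\tag{3.2}$$
If $x$ vanishes on $Y$, then (3.2), applied to $x^+$ and $x^-$, shows that $Tx$ vanishes on $Y$.

From (3.1), (3.2) and $\|Tx\|\le\|x\|$, we also get
$$\int|Tx|^{p-2}(Tx-z)^2\,d\mu\le\int|x|^{p-2}(x-z)^2\,d\mu.$$
For $x=z1_B$ with $B\subset Y$, the right side is zero. Hence $Tx=z1_{B'}$ for some $B'\subset Y$, and (3.1) reads $\|Tx\|^p=\|x\|^p$. By linearity, disjoint sets $B$ give disjoint sets $B'$. The functions $z1_B$ span a dense subspace of $L^p(Y)$, so $T$ maps $L^p(Y)$ isometrically into itself. If $z\ge0$, we have used (3.1) only for nonnegative functions. $\square$

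**Theorem 3.2** *For a contraction $T$ of $E$, the following are equivalent.*

(a) *$T$ is Bregman relatively nonexpansive.*

(b) *Equality (3.1) holds for all $x\in E$ and $z\in F(T)$.*

(c) *For some measurable $X_0$, we have $T=U\oplus V$ on $L^p(X_0)\oplus L^p(X\setminus X_0)$, where $U$ is an isometry, not necessarily onto, and $F(V)=\{0\}$.*

*If these conditions fail, there are $x\notin F(T)$ and a closed half-space $C$ meeting $F(T)$ with the following property. When $B_1$ is the normal cone of $C$, $B_2=0$, $T_n=T$ and $u_1=\epsilon_n=x$, method (1.1) gives $x_n=x$ for all $n$. If $T$ is positive, one can take $x\ge0$.*

*Proof* For (a)⇒(b), replace $z$ by $sz$ in (2.2) and let $s\to\pm\infty$.

Assume (b). By $\sigma$-finiteness, there are countably many $z_j\in F(T)$ such that every fixed vector vanishes a.e. outside $X_0=\bigcup_jY_j$, where $Y_j=\{z_j\ne0\}$. By Lemma 3.1, $T$ commutes with the indicator of each set $Y_j\setminus\bigcup_{i<j}Y_i$ and is isometric on the functions supported there. This gives (c).

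Assume (c). For $z\in F(T)$, the difference $\|Tx+sz\|^p-\|x+sz\|^p$ does not depend on $s$. Differentiation at $0$ gives (3.1), and $\|T\|\le1$ then gives (a).

Now suppose that (3.1) fails for some $x$ and some $z\in F(T)$. Then $x\notin F(T)$, and the half-space
$$C=\{y:\langle Jx-JTx,y-x\rangle\ge0\}$$
contains a multiple of $z$. With the stated data, $x_n=\Pi_Cu_n$ and $x_1=x$. If $x_n=x$, then $Ju_{n+1}-Jx=-\gamma_n(Jx-JTx)$, so $x_{n+1}=x$ by (2.1).

Finally, let $T$ be positive. If (3.1) held for all $x\ge0$ and $z\in F(T)$, we could apply Lemma 3.1 to the fixed vectors $|z_j|$ and obtain (c). So $x$ can be chosen nonnegative. $\square$

**Corollary 3.3** *Let $\mathcal S$ be a linear, u.a.r., Bregman relatively nonexpansive semigroup on $E$. Then $F(\mathcal S)=L^p(X_0)$ for some measurable $X_0$, and $\Pi_{F(\mathcal S)}u=1_{X_0}u$.*

*Proof* Taking $z=0$ in (2.2) shows that each $S_t$ is a contraction. Repeat (a)⇒(b)⇒(c) with $F(\mathcal S)$ in place of $F(T)$. We obtain $L^p(X_0)\supset F(\mathcal S)$, which every $S_t$ maps isometrically into itself. For $x$ in this subspace, $\|S_sx-x\|=\|S_{t+s}x-S_tx\|\to0$ as $t\to\infty$. $\square$

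In particular, Theorem 1.2 does not cover the heat semigroup on the circle, whose fixed vectors are the constants.

## 4 Algorithm and strong convergence for positive contractions

In view of Theorem 3.2, we take $B_1=B_2=0$ from now on. Method (1.1) becomes the following.

**Algorithm 4.1** *Given $x_1\in E$ and $\epsilon_n\to u$ in $E$, put*
$$Jx_{n+1}=\alpha_nJ\epsilon_n+\beta_nJx_n+\gamma_nJT_nx_n,\qquad n\ge1.\tag{4.1}$$

We call $u$ the *anchor*. For linear $T_n$, multiplying $x_1$ and all $\epsilon_n$ by a real number multiplies every $x_n$ by that number.

Inequality (2.2) is no longer available. We use instead the fact that linear contractions satisfy it with the arguments reversed (compare Takahashi et al. 2010). The reversed distance turns out to be convex in the dual variable on the positive cone.

**Theorem 4.2** *Let $T_n=T$ be a positive contraction and $F=F(T)$. Alternatively, let $T_n=S_{t_n}$ and $F=F(\mathcal S)$, where $t_n\to\infty$ and $\mathcal S$ is a u.a.r. semigroup of positive contractions. Assume (C1), (C2), $x_1\ge0$ and $\epsilon_n\ge0$ for all $n$. Then Algorithm 4.1 converges strongly to $\Pi_Fu$.*

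*Proof* In both cases,
$$n_k\to\infty,\quad y_k\rightharpoonup y,\quad\|y_k-T_{n_k}y_k\|\to0\quad\Longrightarrow\quad y\in F.\tag{4.2}$$
For a semigroup, this follows from $\|(I-S_s)y_k\|\le2\|y_k-S_ty_k\|+\|S_t-S_{t+s}\|\|y_k\|$ with $t=t_{n_k}$.

All $x_n$ are nonnegative. They are bounded, since $\|Jx_{n+1}\|\le\alpha_n\|J\epsilon_n\|+(1-\alpha_n)\|Jx_n\|$. Put $z=\Pi_Fu$. By Lemma 2.3 we have $z^-\in F$, so
$$0\le\langle Ju,z^-\rangle=\langle Jz,z^-\rangle=-\|z^-\|^p.$$
Thus $z\ge0$. The functional $T_n^*Jz$ has norm at most $\|z\|^{p-1}$ and takes the value $\|z\|^p$ at $z$. Hence $T_n^*Jz=Jz$, and
$$D_p(z,T_nx)\le D_p(z,x)\qquad(x\in E).\tag{4.3}$$

At each point of $X$, define
$$\psi(v)=\tfrac1pv^q-z^{p-1}v^r+\tfrac1qz^p\qquad(v\ge0),$$
so that $a_n:=D_p(z,x_n)=\int\psi(Jx_n)\,d\mu$. Set
$$w_n=\frac{\beta_nJx_n+\gamma_nJT_nx_n}{1-\alpha_n},\qquad d_n=\frac1p\left(\frac{\beta_n\|Jx_n\|^q+\gamma_n\|JT_nx_n\|^q}{1-\alpha_n}-\|w_n\|^q\right)\ge0.$$
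The function $\psi(v)-v^q/p$ is convex because $r<1$. Together with (4.3), this gives
$$\int\psi(w_n)\,d\mu\le a_n-d_n.\tag{4.4}$$

We next estimate the anchoring step. Put
$$\theta_n=\frac{\alpha_n}{1-\alpha_n},\qquad h_n=\big((p-1)z-(p-2)x_n\big)^+.$$
At a fixed point of $X$, abbreviate $x=x_{n+1}$, $h=h_{n+1}$, $v=Jx$ and $g=J\epsilon_n\ge0$. Then $v-w_n=\theta_n(g-v)$. Suppose first that $x>0$. Young's inequality gives $h\le z^{p-1}x^{2-p}$, and clearly $2x-h\le px-(p-1)z$. By convexity,
$$\begin{aligned}\psi(v)-\psi(w_n)&\le r\theta_n(g-v)(x-z^{p-1}x^{2-p})\\&\le r\theta_n\big[(g-z^{p-1})(x-h)+z^{p-1}(2x-h)-x^p\big]\\&\le r\theta_n\big[(g-z^{p-1})(x-h)-p\psi(v)\big].\end{aligned}$$
If $x=0$, then $g=w_n=0$, and the first and last expressions are both zero. Integrating and using (4.4) and $rp=q$, we obtain
$$(1+q\theta_n)a_{n+1}\le a_n-d_n+q\theta_n\delta_n,\qquad\delta_n=\tfrac1p\langle J\epsilon_n-Jz,x_{n+1}-h_{n+1}\rangle.\tag{4.5}$$

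We apply Lemma 2.2 with $\tau_n=q\theta_n/(1+q\theta_n)$. Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. All limits in this paragraph are taken along it. By (4.5), $d_n\to0$. The function $\|\cdot\|^q$ is uniformly convex on bounded subsets of $L^q$ (Xu 1991), and $\beta_n,\gamma_n\ge\kappa$. Therefore $\|Jx_n-JT_nx_n\|\to0$, and so
$$\|x_n-T_nx_n\|\to0,\qquad\|x_{n+1}-x_n\|\to0,\qquad\|h_{n+1}-h_n\|\to0.$$
Lemma 2.3 gives $\|h_n-T_nh_n\|\to0$. By (4.2), every weak cluster point of $x_n-h_n$ lies in $F$, which $Ju-Jz$ annihilates. Since $J\epsilon_n\to Ju$, we get $\delta_n\to0$.

Lemma 2.2 now yields $a_n\to0$ for the whole sequence, and hence $x_n\to z$. $\square$

## 5 Divergence theorems for a semigroup of mappings

In this section, we show that the sign condition cannot be removed. The reason is that $J$ is flat at zero. An inflow of size $\lambda$ raises $Jx$ from zero by only $\lambda^{p-1}$, so a negative anchor of weight $\alpha_n\gg\lambda^{p-1}$ keeps the iterates nonpositive on a small set. When also $\alpha_n\ll\lambda$, that set can drain the rest of the space.

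### 5.1 Uniformly mixing operators

**Lemma 5.1** *Let $0<\mu(W)<\infty$, let a bar denote the mean over $W$, and let $\sigma,c\in(0,1]$. Let $T_n$ be linear operators on $L^\infty(W)$ such that*
$$T_n1=1,\qquad\overline{T_nx}=\bar x,\qquad T_nx\ge\sigma\bar x\ \text{ for }x\ge0.$$
*In (4.1), let $\epsilon_n=u$, $|u|\le1$, $|x_1|\le1$ and $g:=\overline{Ju}\ge c$. Then $x_n$ converges in $L^\infty(W)$ either to $0$ or to $g^r$.*

*Moreover, there is $n_*$, depending only on $\sigma,c,p,\kappa$ and $\{\alpha_n\}$, such that the limit is $g^r$ whenever $\overline{Jx_n}>c/2$ for some $n\ge n_*$.*

*Proof* Constants in this proof depend only on the listed data and, where it appears, on $\eta$. We have $|x_n|\le1$. Let $m\le M$ be the essential bounds of $x_n$, and put $c_n=\overline{Jx_n}$ and $\omega_n=JM-Jm$. Then
$$m+\sigma(\bar x_n-m)\le T_nx_n\le M-\sigma(M-\bar x_n).$$
So $T_nx_n$ takes values in $[m,M]$ and avoids an end segment of length $\sigma(M-m)/2\ge\sigma\omega_n/(2p)$. Since $Ja-Jb\ge2^{2-p}(a-b)^{p-1}$ for $a\ge b$, there is $K>0$ with
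$$\omega_{n+1}\le\omega_n-K\omega_n^{p-1}+2\alpha_n.$$
As $\omega_n\le2$ and $\alpha_n\to0$, it follows that $\omega_n\to0$ at a rate depending only on the listed data. Also,
$$c_{n+1}=c_n+\alpha_n(g-c_n)+e_n,\qquad e_n=\gamma_n\big(\overline{JT_nx_n}-\overline{Jx_n}\big),\qquad|e_n|\le\omega_n.$$

Fix $\eta>0$. If $|c_n|\ge\eta$ and $\omega_n\le\eta/2$, then $[m,M]$ is at distance at least $(\eta/2)^r$ from zero. On this interval, $J'$ is bounded away from zero and $J''$ is bounded. Therefore, for some $K_1,K_2>0$,
$$\omega_{n+1}\le(1-K_1)\omega_n+2\alpha_n,\qquad|e_n|\le K_2\omega_n^2.$$
The second estimate is Taylor's formula at the common mean of $x_n$ and $T_nx_n$. Summing the first over an interval of such indices gives $K_1\sum\omega_n\le2+2\sum\alpha_n$.

Since $\omega_n\to0$, there is $n_0(\eta)$ such that $|c_{n+1}-c_n|\le\eta$ for $n\ge n_0(\eta)$, and
$$\Big|c_j-c_i-\sum_{n=i}^{j-1}\alpha_n(g-c_n)\Big|\le\eta+\eta\sum_{n=i}^{j-1}\alpha_n\tag{5.1}$$
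whenever $n_0(\eta)\le i<j$ and $|c_n|\ge\eta$ for $i\le n<j$.

Let $y<y'<g$ with $0\notin[y,y']$, and take
$$\eta<\min\{|y|,\ |y'|,\ g-y',\ (y'-y)/2\}.$$
After time $n_0(\eta)$, the sequence $c_n$ cannot pass from above $y'$ to below $y$. Otherwise there would be $i<j$ with $c_{i-1}>y'$, $c_j<y$ and $c_n\in[y,y']$ for $i\le n<j$. But then (5.1) gives $c_j\ge c_i-\eta>y'-2\eta>y$.

In the same way, an interval above $g$ is crossed upward only finitely often. Hence $c_n$ converges. By (5.1) and $\sum\alpha_n=\infty$, its limit is $0$ or $g$. This proves the first assertion, since $\|Jx_n-c_n\|_\infty\le\omega_n$. For the second, take $[y,y']=[c/4,c/2]$ and $n_*=n_0(c/10)$. $\square$

### 5.2 Semigroups built from averaging operators

We use semigroups of the hierarchical type studied by Bendikov et al. (2014).

**Definition 5.2** A *chain* consists of sets $W_0\subset W_1\subset\cdots$ of finite positive measure and numbers $\lambda_j$ with $\lambda_0=1$ and $0\le\lambda_{j+1}\le\lambda_j/2$. We put $W=\bigcup_jW_j$. The chain has *length $k$* if $\lambda_k>0$, while $\lambda_j=0$ and $W_j=W_k$ for $j>k$.

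Let $P_j$ replace a function on $W_j$ by its mean there, leaving it unchanged elsewhere. Put $P_{-1}=I$ and $Q_j=P_{j-1}-P_j$. Since $P_iP_j=P_{\max(i,j)}$, the $Q_j$ are projections with $Q_iQ_j=0$ for $i\ne j$. The bounded operator $H=\sum_{j\ge0}\lambda_jQ_j$ gives the semigroup
$$S_t=e^{-tH}=I-\sum_{j\ge0}(1-e^{-\lambda_jt})Q_j=e^{-t}I+\sum_{j\ge0}\big(e^{-\lambda_{j+1}t}-e^{-\lambda_jt}\big)P_j.\tag{5.2}$$
It has the following properties.

- The last expression is a convex combination. So $S_t$ is a symmetric Markov operator, and it acts as the identity outside $W$.
- The norm $\|S_t-S_{t+s}\|$ is at most the total variation on $[0,\infty)$ of the unimodal function $\lambda\mapsto e^{-\lambda t}(1-e^{-\lambda s})$. This is at most $s/t$, so the semigroup is u.a.r.
- We have $Q_jS_t=e^{-\lambda_jt}Q_j$. If all $\lambda_j>0$, then for each $t>0$ the fixed vectors of $S_t$ are exactly the elements of $E$ that are constant on $W$.

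In the rest of this section, $T_n=S_{t_n}$, and in addition to (C1) and (C2) we assume

(C3) $\{\alpha_n\}$ is nonincreasing, $0<t_1\le t_2\le\cdots$, and $\log t_n=O(n^\nu)$ for some $0\le\nu<\dfrac{p-2}{p-1}$.

This allows constant times, which give a single operator, as well as times of polynomial growth.

**Lemma 5.3** *For every $L>0$ there are integers $L\le a<b$ such that*
$$\sum_{n=a}^{b-1}\alpha_n\le\frac1L,\qquad t_b\le2t_a,\qquad(b-a)\alpha_b^r\ge L.$$

*Proof* Since $\nu<1-r$, we can choose $r<\xi<\zeta<1$ with $\nu+\xi/\zeta<1$. The sets $I_i=\{n:2^{-i-1}<\alpha_n\le2^{-i}\}$, $i\ge0$, are consecutive finite intervals of integers. Let $\ell_i=|I_i|$.

By (C1), $\ell_i2^{-\zeta i}$ is unbounded. Take a large $i$ at which it exceeds $1$ and all its earlier values. Then $\max I_i=\sum_{j\le i}\ell_j=O(\ell_i)$, so $\log t_n$ increases by $O(\ell_i^\nu)$ over $I_i$.

Put $d=\lceil2^{\xi i}\rceil\le2\ell_i^{\xi/\zeta}$. The interval $I_i$ contains an arithmetic progression of difference $d$ with $\lfloor(\ell_i-1)/d\rfloor$ steps, a number of larger order than $\ell_i^\nu$. Hence two consecutive terms $a$ and $b=a+d$ satisfy $t_b\le2t_a$. As $i\to\infty$ through such indices,
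$$a\to\infty,\qquad\sum_{n=a}^{b-1}\alpha_n\le d2^{-i}\to0,\qquad d\alpha_b^r\ge2^{\xi i-r(i+1)}\to\infty.\qquad\square$$

**Lemma 5.4** *Given $\rho,\vartheta,\delta\in(0,1]$ and $N\in\mathbb N$, there are $b>N$ and $\lambda\in(0,\delta)$ with the following property. Consider any chain and any $k\ge1$ with*
$$\lambda_k=\lambda,\qquad\mu(W_k\setminus W_{k-1})\ge\vartheta\mu(W_k).$$
*Suppose that, for all $n<b$,*
$$|x_1|,|\epsilon_n|\le1\ \text{ on }W,\qquad x_1\le0\ \text{ and }\ \epsilon_n\le-\rho\ \text{ on }W\setminus W_{k-1}.$$
*Then $x_b\le\delta$ on $W$.*

*Proof* Take $a,b$ from Lemma 5.3 and put $\lambda=\rho\alpha_b^r/t_b$. For large $L$, we have $b>N$ and $\lambda<\delta$. By (C3),
$$\lambda t_n\le\rho\alpha_n^r\le1\qquad(n\le b).$$
Clearly $|x_n|\le1$ on $W$ for $n\le b$.

We first show by induction that $x_n\le0$ on $W\setminus W_{k-1}$ for $n\le b$. On this set, $P_jx_n=x_n$ for $j<k$. The remaining terms of (5.2) have total weight $1-e^{-\lambda t_n}\le\rho\alpha_n^r$. So if $n<b$ and $x_n\le0$ on this set, then $T_nx_n\le\rho\alpha_n^r$ there, and
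$$Jx_{n+1}\le-\alpha_n\rho^{p-1}+\gamma_n\alpha_n\rho^{p-1}\le0.$$

Let $M_n$ be the essential supremum of $x_n^+$ on $W$. For $n<b$, the preceding step gives $P_kx_n\le(1-\vartheta)M_n$ on $W$, while $P_jx_n\le M_n$ there for every $j$. The weight of $P_k$ in $T_n$ is at least $e^{-\lambda t_n}\lambda t_n/2\ge\lambda t_n/6$. Thus $T_nx_n\le(1-\vartheta\lambda t_n/6)M_n$ on $W$, and
$$M_{n+1}^{p-1}\le\alpha_n+(1-\kappa\vartheta\lambda t_n/6)M_n^{p-1}.$$
Since $\lambda\sum_{n=a}^{b-1}t_n\ge\rho L/2$, iteration from $a$ to $b$ yields
$$M_b^{p-1}\le\frac1L+e^{-\kappa\vartheta\rho L/12}.$$
This is at most $\delta^{p-1}$ for large $L$. $\square$

### 5.3 Sign-changing anchors

**Theorem 5.5** *Let $\mu$ be nonatomic and assume (C1)–(C3). Let $u\in E$ take both signs on sets of positive measure. Then there is a u.a.r. symmetric Markov semigroup $\mathcal S$, with bounded generator, for which Algorithm 4.1 with $T_n=S_{t_n}$ and $x_1=\epsilon_n=u$ does not converge weakly.*

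*More precisely, $\Pi_{F(\mathcal S)}u$ is a positive constant on a set $W$ of finite positive measure. One subsequence of $\{x_n\}$ converges strongly to $\Pi_{F(\mathcal S)}u$, and along another, $\|1_Wx_n^+\|\to0$.*

*Proof* After scaling $u$, we can find $\rho\in(0,1]$ and sets
$$W_0\subset\{\rho\le u\le1\},\qquad Y\subset\{-1\le u\le-\rho\}$$
of finite positive measure with $\mu(Y)\le\rho^{p-1}\mu(W_0)/2$. Put $Z=W_0\cup Y$. For $W_0\subset B\subset Z$, the mean $g_B$ of $Ju$ over $B$ is at least $c=\rho^{p-1}/4$. Let $z_B$ equal $g_B^r$ on $B$ and $u$ elsewhere.

Split $Y$ into sets $Y_1,Y_2,\dots$ of positive measure. Choose increasing families $Y_k(s)\subset Y_k$, $0\le s\le1$, with $\mu(Y_k(s))=s\mu(Y_k)$.

Consider a chain of length $k$ that starts at $W_0$ and lies in $Z$. Its iterates equal $u$ outside $W_k$. On $W_k$, Lemma 5.1 applies with $\sigma=1-e^{-\lambda_kt_1}$. Call the chain *good* if $x_n\to z_{W_k}$. If it is not good, then $x_n\to0$ uniformly on $W_k$. The chain of length $0$ is good, because $x_n\ge\rho$ on $W_0$.

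We construct good chains of every length $k$, each extending the last, together with integers $N_k$ and tolerances $\chi_k>0$. Start with $N_0=\chi_0=1$, and suppose that stage $k-1$ is complete. Apply Lemma 5.4 with
$$N=N_{k-1},\qquad\vartheta=\frac{\mu(Y_k)}{\mu(Z)},\qquad0<\delta<\min\Big\{\chi_{k-1},\ \frac{\lambda_{k-1}}2,\ \frac1{k\mu(Z)^{1/p}}\Big\},$$
and let $\lambda_k$ be the resulting number. For $s\in[0,1]$, extend the chain to length $k$ by $W_k=W_{k-1}\cup Y_k(s)$, and denote its iterates by $x_n^s$. The contraction $P_k$ depends strongly continuously on $s$, so each map $s\mapsto x_n^s$ is continuous into $E$. Define
$$\mathcal G=\{s:\text{the chain is good}\},\qquad\mathcal D=\{s:\|1_Z(x_n^s)^+\|<1/k\text{ for some }n>N_{k-1}\}.$$
Recall that $x_n^s=u<0$ on $Z\setminus W_k$. These sets have three properties.

- *They are open in $[0,1]$.* For $\mathcal D$ this is continuity. If $s\in\mathcal G$, then the mean of $Jx_n^s$ over $W_k$ exceeds $c/2$ for some $n\ge n_*$. This persists for nearby $s$, and $n_*$ does not depend on $s$.
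- *They cover $[0,1]$.* If $s\notin\mathcal G$, then $x_n^s\to0$ uniformly on $W_k$, so $s\in\mathcal D$.
- *They are nonempty.* For $s=0$ we have $Q_k=0$, so the semigroup is unchanged and $0\in\mathcal G$. Lemma 5.4 gives $1\in\mathcal D$.

By connectedness, there is $s\in\mathcal G\cap\mathcal D$. Fix it, and choose $N_{k-1}<n_k<N_k$ with
$$\|1_Z(x^s_{n_k})^+\|<1/k,\qquad\|x^s_{N_k}-z_{W_k}\|<1/k.$$
By (5.2), any further extension of the chain changes $S_t$ by at most $4t\lambda_{k+1}$ in operator norm. We can therefore choose $\chi_k>0$ so that every extension with $\lambda_{k+1}\le\chi_k$ changes each of $x_1,\dots,x_{N_k}$ by less than $1/k$. This completes stage $k$.

The iterates of the resulting infinite chain satisfy
$$\|1_Zx_{n_k}^+\|<2/k,\qquad\|x_{N_k}-z_{W_k}\|<2/k.$$
Its fixed vectors are the functions constant on $W$, so $\Pi_{F(\mathcal S)}u=z_W$ by (2.1). Since $z_{W_k}\to z_W$, we have $x_{N_k}\to z_W$. Finally,
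$$\lim_k\int_Wx_{N_k}\,d\mu=g_W^r\mu(W)>0\ge\limsup_k\int_Wx_{n_k}\,d\mu,$$
which excludes weak convergence. $\square$

Taking $t_n=1$ and using Theorem 4.2, we obtain an exact description of the admissible anchors.

**Corollary 5.6** *Let $\mu$ be nonatomic, assume (C1) and (C2), and let $\{\alpha_n\}$ be nonincreasing. For Algorithm 4.1 with $T_n=T$ and $x_1=\epsilon_n=u$, the following are equivalent.*

(a) *Either $u\ge0$ or $u\le0$.*

(b) *For every positive contraction $T$, the iterates converge strongly to $\Pi_{F(T)}u$.*

(c) *For every symmetric Markov operator $T$, the iterates converge weakly.*

**Remark 5.7** Positivity of the operators is also needed in Theorem 4.2. Let $M$ be multiplication by a function with values $\pm1$ such that $Mu=|u|$. For the u.a.r. contraction semigroup $MS_tM$ and the anchor $|u|$, the iterates are $Mx_n$, which diverge.

The semigroup in Theorem 5.5 depends on $u$. If we only ask that the stated limit be missed, one semigroup serves for most anchors.

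**Theorem 5.8** *Let $\mu$ be a nonatomic probability measure and assume (C1)–(C3). There is a u.a.r. symmetric Markov semigroup, whose fixed point set $F$ consists of the constants, with the following properties.*

(i) *For all $u$ in a dense $G_\delta$ subset of $E$, the iterates with $x_1=\epsilon_n=u$ do not converge weakly to $\Pi_Fu$.*

(ii) *For $x_1=0$ and suitable residual vectors $\epsilon_n\to1\in F$, the iterates do not converge weakly to $1$.*

*Proof* Take increasing sets with $\mu(W_k)=1-2^{-k-1}$, and put $b_0=1$. For $k\ge1$, obtain $\lambda_k$ and $b_k$ from Lemma 5.4 with $\rho=1$, $\vartheta=2^{-k-1}$, $\delta=\lambda_{k-1}/2\le2^{-k}$ and $N=b_{k-1}$.

(i) The sets $U_j=\{u:\|x_n^+\|<1/j\text{ for some }n>j\}$ are open. To see that they are dense, let $|u|\le M$ with $M>0$, and redefine $u$ as $-M$ outside $W_{k-1}$. The modified anchors tend to $u$ as $k\to\infty$. By Lemma 5.4 and scaling, their iterates satisfy $x_{b_k}\le M2^{-k}$, so they lie in $U_j$ for large $k$.

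The set $\{u:\int Ju\,d\mu\ne0\}$ is also open and dense. Intersect it with all the sets $U_j$ and $-U_j$. For $u$ in the intersection, $\liminf\|x_n^+\|=\liminf\|x_n^-\|=0$, so the only possible weak limit is $0$. However, $\Pi_Fu=J^{-1}(\int Ju\,d\mu)\ne0$.

(ii) For $b_{k-1}\le n<b_k$, let $\epsilon_n$ equal $1$ on $W_{k-1}$ and $-1$ elsewhere. Then $\epsilon_n\to1$ in $E$, while Lemma 5.4 gives $x_{b_k}\le2^{-k}$. $\square$

Part (ii) shows that $\epsilon_n\ge0$ cannot be weakened to $u\ge0$ in Theorem 4.2. We do not know whether (C3) can be omitted from Theorems 5.5 and 5.8.

## 6 An example for the heat equation

In this section, we give an explicit failure that needs only (C1) and (C2).

**Example 6.1** Let $S_t$ be the heat semigroup on $\mathbb R/\mathbb Z$, with kernel $K_t$. It is u.a.r., and $F$ consists of the constants. Let $\{t_n\}$ be any sequence with $t_*=\inf_nt_n>0$.

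Choose a smooth $\varphi\ge0$ with $\int\varphi=1/\|K_{t_*}\|_\infty$, and put $u=\varphi-1$. Then $S_tu\le0$ for all $t\ge t_*$. Since $p-1>1$, we can also arrange $\int Ju>0$ by concentrating $\varphi$ on a short interval. Thus $\Pi_Fu$ is a positive constant.

Take $x_1=\epsilon_n=u$, and define $s_1=1$ and $s_{n+1}=\alpha_n+\beta_ns_n$. Then $s_n\to0$, because $\beta_n\le1-\kappa$. We claim that $Jx_n\le s_nJu$ for all $n$. This is clear for $n=1$. If it holds for $n$, then $x_n\le s_n^ru$, so $S_{t_n}x_n\le0$, and (4.1) gives it for $n+1$.

Hence $x_n^+\to0$ uniformly. The kernels $K_t$, $t\ge t_*$, have a common positive lower bound, so Lemma 5.1 applies after scaling. We conclude that
$$x_n\to0\ \text{ uniformly},\qquad\text{although}\qquad\Pi_Fu>0.$$
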